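# Existence and convergence of an Itô splitting-up method for scalar nonlinear filtering with correlated noise and jump observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask for which filtering models the splitting-up method of Zhang, Zou, Chai and Cao exists. With correlated noise its Wiener sub-equation is ill-posed, so the question concerns the composition of this sub-step with the prediction step. We consider scalar models with smooth coefficients under standard growth conditions and with a correlation $\rho\not\equiv0$, $|\rho|<1$. We prove that the composed step exists on all test functions for small step sizes if and only if three conditions hold. First, $\rho$ is constant. Second, an explicit function $\tau$ of the coefficients is entire with at most Gaussian growth. Third, an explicit Schrödinger potential is meromorphic with trivial monodromy, grows at most quadratically in the mean, and has its poles covered by the zeros of $\tau$. For coefficients that are bounded with all derivatives, the step is mean-square bounded if and only if these conditions hold uniformly under translations, and the method then converges with order one half for $H^3$ data. Linear models and models built from soliton and Lamé potentials satisfy the three conditions, while a sinusoidal drift with a linear sensor does not.

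**Keywords:** nonlinear filter, splitting-up technique, trivial monodromy, convergence order

## 1 Introduction

A nonlinear filter computes the conditional law of a hidden state from noisy observations. When the state is a diffusion and the data consist of a diffusive signal and a point process, the unnormalized conditional density solves a linear stochastic PDE, the Zakai equation. Splitting-up methods approximate it by alternating a deterministic prediction step with steps that assimilate the data.

Bensoussan, Glowinski and Răşcanu [2] analysed such a method for independent noises. Florchinger and Le Gland [5] treated correlated noises, and Gyöngy and Krylov [7] obtained convergence rates for general stochastic PDEs. Luo, Pan and Dong [12] gave further sufficient conditions for convergence in the correlated case. In [5, 7] the stochastic sub-equation receives enough of the diffusion to be well-posed, which may leave a degenerate prediction step. To avoid this, Zhang, Zou, Chai and Cao [17] proposed a three-part splitting that keeps all of the diffusion in the prediction step. They later studied a fully discrete scheme with a regularization parameter [18].

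The Wiener sub-equation of [17] is a first-order Itô equation. Its simplest instance, $dp=-\rho\,\partial_xp\,dY$, is solved by the Fourier multiplier $\exp(-i\rho\xi Y_t+\rho^2\xi^2t/2)$. It therefore contains a backward heat flow, and the bound on its solution operator asserted in [17, Section 3.1] fails. Negative diffusion times are usually avoided in splitting methods for this reason, see [3]. In the present method, however, a forward heat flow of greater strength comes next, and for constant coefficients the product is harmless. This raises a natural question: *for which models does the prediction step repair the Wiener step?*

We obtain two results for scalar models with smooth coefficients. Theorem 4 gives necessary and sufficient conditions for the composed step to exist, under the hypotheses H1–H2 below. Neither ellipticity, analyticity nor weak correlation is sufficient. The correlation must be constant, and a Schrödinger potential formed from the drift and the jump intensity must have trivial monodromy in the complex plane, a property familiar from the Korteweg–de Vries equation. Theorem 11 treats coefficients that are bounded with all derivatives. It shows that mean-square boundedness of the step for a single step size already implies half-order convergence for $H^3$ data, and it characterizes the models concerned.

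These results concern the time-continuous splitting of [17, Section 3]. The Euler-type scheme of [17, Section 4] keeps only the first Picard iterate of the Wiener step, and our negative results do not apply to it.

The closest results that we know lie outside filtering. The range of the free heat operator is a space of entire functions of Gaussian growth, see Hall [8]. Hargé [9] continued heat kernels to complex arguments for classes of analytic potentials. Duistermaat and Grünbaum [4] found the local criterion for trivial monodromy that we use, see also [6]. Iliev [10] showed that the heat kernel expansion terminates exactly for the decaying rational KdV potentials. We are not aware of an earlier characterization of the models for which a splitting with an ill-posed sub-step exists.

Section 2 describes the model and collects three facts from complex analysis. Section 3 defines the splitting-up step and proves the existence criterion. Section 4 proves stability and convergence, and Section 5 gives examples.

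## 2 A nonlinear filtering model and its Schrödinger operator

In this section we state the model and its Zakai equation, and we express the prediction semigroup through a Schrödinger operator.

### 2.1 A nonlinear filtering model

Let $w,v$ be independent scalar Wiener processes, and consider
$$
dX_t=g(X_t)\,dt+\rho(X_t)\,dw_t+\sqrt{1-\rho(X_t)^2}\,dv_t,\qquad dY_t=h(X_t)\,dt+dw_t .\tag{2.1}
$$
We observe $Y$ and a doubly stochastic Poisson process $Z$ with intensity $\lambda(X_t)$, where $Y_0=Z_0=0$. The unit diffusion coefficient is the usual Lamperti normalization of a nondegenerate scalar signal. We use the following assumptions.

- **H1** $\rho,g,h,\lambda\in C^\infty(\mathbb R)$, $\lambda\ge0$, $|\rho|<1$ and $\rho\not\equiv0$.
- **H2** $g'$ and $\rho'$ are bounded, $|h(x)|\le C(1+|x|)$ and $\lambda(x)\le C(1+x^2)$.
- **H3** $\rho,g,h,\lambda$ and all their derivatives are bounded.

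H3 implies H2 and is assumed only where stated. We choose the origin so that $\rho(0)\ne0$. We write $H=L^2(\mathbb R)$, with norm $\|\cdot\|$ and pairing $(\cdot,\cdot)$, and $\|\cdot\|_l$ for the norm of $H^l(\mathbb R)$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the reference measure, under which $Y$ is a Wiener process and $Z$ is an independent unit Poisson process. The Zakai equation is (see [17])
$$
dp=\mathcal L^\star p\,dt+\mathcal B^\star p\,dY_t+\mathcal Cp(t-)\,(dZ_t-dt),\qquad p(0)=p_0,\tag{2.2}
$$
where $\mathcal L=\frac12\partial^2+g\partial$, $\mathcal B=\rho\partial+h$, $\mathcal C=\lambda-1$, and $\star$ denotes the adjoint.

### 2.2 The prediction semigroup

Let $P_t$ be the Feynman–Kac semigroup of $\mathcal L-\mathcal C$, and let $R_t=P_t^\star$. Both are bounded on $H$, because $g'$ is bounded and $\lambda\ge0$. For $t>0$ both map $H$ into $C^\infty(\mathbb R)$. Put
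$$
G(x)=\int_0^xg,\qquad V=g'+g^2+2\lambda,\qquad \mathcal H=-\partial^2+V.\tag{2.3}
$$
By H2 there is $A\ge1$ such that
$$
-A\le V(x)\le A(1+x^2),\qquad |G(x)|\le A(1+x^2),\qquad |h(x)|\le A(1+|x|).\tag{2.4}
$$
We regard $\mathcal H$ as a self-adjoint operator on $H$, and denote the kernel of $e^{-t\mathcal H/2}$ by $k_t$. We have $\mathcal L-\mathcal C=1-\frac12e^{-G}\mathcal He^{G}$, the transformation underlying the filters of Beneš [1]. The Girsanov and Feynman–Kac formulas give
$$
P_t\psi(x)=e^{t-G(x)}\int k_t(x,\xi)e^{G(\xi)}\psi(\xi)\,d\xi,\qquad 0\le k_t(x,\xi)\le e^{At}t^{-1/2}e^{x^2/(2t)-\xi^2/(4t)} .\tag{2.5}
$$
The last bound uses $(x-\xi)^2\ge\xi^2/2-x^2$. We shall study all solutions, square integrable or not, of
$$
y''=(V-E)y,\qquad E\in\mathbb C.\tag{2.6}
$$

### 2.3 Three facts from complex analysis

**Lemma 1** ([4, Proposition 3.3]; see also [6, Section 2]). *Let $V$ have a pole at $z_0$. All solutions of (2.6), for all $E$, are meromorphic near $z_0$ if and only if, for some integer $m\ge1$,*
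$$
V(z)=\frac{m(m+1)}{(z-z_0)^2}+\sum_{j\ge0}v_j(z-z_0)^j,\qquad v_1=v_3=\dots=v_{2m-1}=0.\tag{2.7}
$$

This property is called *trivial monodromy*. The exponents of (2.6) at $z_0$ are then $-m$ and $m+1$.

Let $\mathcal E$ be the algebra of entire functions $F$ with $|F(z)|\le e^{a(1+|z|^2)}$ for some $a$. It is closed under differentiation. Integrals over discs are taken with respect to area.

**Lemma 2.** *Let $F$ be entire, $a\ge0$ and $0<\varepsilon\le1$. Suppose that $|F(z)|\le Me^{a|z|^2}$ on $\mathbb C$ and $|F(x)|\le\varepsilon Me^{ax^2}$ on $\mathbb R$. Then $|F(z)|\le\varepsilon^{1/3}Me^{4a|z|^2}$ on $\mathbb C$.*

*Proof.* For nonreal $z$, take the half-disc of radius $2|z|$ that is centred at $0$, has its diameter on $\mathbb R$, and contains $z$. The harmonic measure of its arc at $z$ is at most $\frac2\pi\arctan\frac43<\frac23$. Now apply the two-constants theorem [14]. ∎

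**Lemma 3.** *Let $F$ be entire with $F(0)=1$ and $|F(z)|\le e^{a(1+|z|^2)}$, and put $u=F'/F$. Then $\int_{|z|<r}(|u|+|u'|^{1/2})\le C(a)r^3$ for $r\ge1$.*

*Proof.* By Jensen's formula, $F$ has at most $Cr^2$ zeros $z_j$ in $|z|<2r$, and the mean of $|\log|F||$ on $|z|=2r$ is at most $Cr^2$. Differentiating the Poisson–Jensen formula gives $u=\sum_j(z-z_j)^{-1}+u_0$, with $|u_0|\le Cr$ and $|u_0'|\le C$ on $|z|\le r$. Hence $|u|+|u'|^{1/2}\le Cr+2\sum_j|z-z_j|^{-1}$ there. Each term of the sum has integral at most $2\pi r$. ∎

## 3 The splitting-up step and its existence

In this section we define the step and determine when it exists.

### 3.1 The splitting-up step

The method of [17] solves in turn, over an interval of length $\kappa$,
$$
dp_1=\mathcal B^\star p_1\,dY_t,\qquad dp_2=(\mathcal L^\star-\mathcal C)p_2\,dt,\qquad dp_3=\mathcal Cp_3(t-)\,dZ_t .\tag{3.1}
$$
We omit the damping term of [17], which contributes only a scalar factor. One step is $\Gamma_\kappa R_\kappa Q_\kappa$, where $Q_\kappa$ is the formal solution operator of the first equation and $\Gamma_\kappa$ is multiplication by $\lambda^{Z_\kappa}$.

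The Picard iterates of the first equation are defined for every smooth $\phi$:
$$
Q^{(n)}_\kappa\phi=\sum_{k=0}^nI_k\,\mathcal B^{\star k}\phi,\qquad I_k=\frac{\kappa^{k/2}}{k!}\mathrm{He}_k(Y_\kappa/\sqrt\kappa).\tag{3.2}
$$
Here $\mathrm{He}_k$ is the monic Hermite polynomial, and $\mathbb EI_jI_k=\delta_{jk}\kappa^k/k!$. Thus for $\phi\in C_0^\infty(\mathbb R)$ the sequence $R_\kappa Q_\kappa^{(n)}\phi$ converges in $L^2(\Omega;H)$ exactly when
$$
\sum_{k\ge0}\|N_k\phi\|^2<\infty,\qquad N_k:=(\kappa^k/k!)^{1/2}R_\kappa\mathcal B^{\star k}.\tag{3.3}
$$
In that case we denote the limit by $R_\kappa Q_\kappa\phi$. Consider the following conditions, in which $A$ may be enlarged.

- **C1** $\rho$ is constant.
- **C2** The function $\tau(x)=\exp\int_0^x(h/\rho-g)$ extends to an entire function with $|\tau(z)|\le e^{A(1+|z|^2)}$.
- **C3** $V$ extends to a meromorphic function on $\mathbb C$ with $\int_{|z|<r}|V|^{1/2}\le Ar^3$ for $r\ge1$. At each pole it has the form (2.7), and $\tau$ vanishes there to order at least $m$.

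**Theorem 4.** *Assume H1–H2. There is $\kappa_*>0$, with $\kappa_*=\infty$ under H3, such that the following are equivalent.*

*(a) For some $\kappa\in(0,\kappa_*)$ and every $\phi\in C_0^\infty(\mathbb R)$, the sequence $\|R_\kappa Q^{(n)}_\kappa\phi\|$ is bounded in probability.*

*(b) There is $\kappa_0>0$ such that $R_\kappa Q_\kappa^{(n)}\phi$ converges in $L^2(\Omega;H)$ for all $\kappa\le\kappa_0$ and $\phi\in C_0^\infty(\mathbb R)$.*

*(c) Conditions C1–C3 hold.*

We then say that *the step exists*. Necessity is proved in Lemmas 5–7, and sufficiency follows from Lemmas 8 and 9.

### 3.2 Necessary conditions

Let $\Phi'=\rho(\Phi)$ with $\Phi(0)=0$. Then $|\Phi(s)|\le|s|$, and $\Phi$ is a diffeomorphism of $\mathbb R$ onto an open interval. Define
$$
\mathcal Tu(s)=e^{\int_0^sh\circ\Phi}\,u(\Phi(s)),\qquad \omega=\mathcal T(e^{-G}).
$$
We have $(\mathcal Tu)'=\mathcal T\mathcal Bu$ and $0<\omega(s)\le Ce^{Cs^2}$.

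**Lemma 5.** *Assume H1–H2, and let the boundedness in (a) hold for some $\kappa>0$. Then for every $\psi\in H$ the function $U=\mathcal TP_\kappa\psi$ extends to an entire function, and $|U(z)|\le C\|\psi\|e^{3|z|^2/\kappa}$.*

*Proof.* The classical asymptotic formula [16, Section 8.22] reads, uniformly on $[-1,1]$,
$$
\mathrm{He}_k(x)=(2/(\pi k))^{1/4}\sqrt{k!}\,e^{x^2/4}\big[\cos(x\sqrt{k+1/2}-k\pi/2)+o(1)\big].
$$
Hence $\mathbb P\big(|I_k|\ge ck^{-1/4}(\kappa^k/k!)^{1/2}\big)\ge c$ for some $c>0$ and all large $k$. The norms $|I_k|\,\|R_\kappa\mathcal B^{\star k}\phi\|$ of the successive differences are bounded in probability. Therefore
$$
\|R_\kappa\mathcal B^{\star k}\phi\|\le C_\phi\big(k!(2/\kappa)^k\big)^{1/2},\qquad k\ge0.\tag{3.4}
$$

For test functions supported in a fixed compact set, the Banach–Steinhaus theorem allows us to take $C_\phi=C\|\phi\|_{C^l}$ for some $l$. Pair with $\psi$, use $U^{(k)}=\mathcal T\mathcal B^kP_\kappa\psi$, and change variables. For each bounded open interval $J$ we obtain $C$ and $l$ with
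$$
\Big|\int\chi\,U^{(k)}\Big|\le C\|\chi\|_{C^l}\|\psi\|\big(k!(2/\kappa)^k\big)^{1/2},\qquad\chi\in C_0^l(J).\tag{3.5}
$$

Cutting off $s_+^{l+1}/(l+1)!$ writes the Dirac mass as $\chi_1^{(l+2)}+\chi_0$, where $\chi_0,\chi_1\in C_0^l$ have small support. Applying (3.5) to their translates gives
$$
|U^{(k)}(s)|\le C\|\psi\|\big(k!(3/\kappa)^k\big)^{1/2},
$$
locally uniformly in $s$. So $U$ is real analytic on $\mathbb R$, and its Taylor series at $0$ converges on $\mathbb C$. The bound follows from $\sum_kr^k/\sqrt{k!}\le\sqrt2\,e^{r^2}$. ∎

Solutions of (2.6) generally grow at infinity, so Lemma 5 does not apply to them directly. We cut them into pieces and use Lemma 2.

**Lemma 6.** *Assume H1–H2 and (a), with $\kappa_*=1/(36A)$, or with $\kappa_*=\infty$ under H3. Then $\omega\cdot(y\circ\Phi)\in\mathcal E$ for every $E\in\mathbb C$ and every solution $y$ of (2.6) on $\mathbb R$.*

*Proof.* Apply Gronwall's inequality to $(A(1+x^2)+|E|)^{1/2}|y|+|y'|$. Together with (2.4), this gives $|y|+e^{|G|}\le Ce^{Kx^2}$ with $K=A$. Under H3 both functions grow at most exponentially, and any $K>0$ will do. In either case we may assume $36K\kappa<1$.

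For a Wiener process $\beta$ started at $x$, the process $e^{Et/2}y(\beta_t)\exp(-\frac12\int_0^tV(\beta))$ is a local martingale. On $[0,\kappa]$ it is dominated by the integrable variable $C\exp(K\sup_{t\le\kappa}\beta_t^2)$. Hence
$$
\int k_\kappa(x,\xi)y(\xi)\,d\xi=e^{-\kappa E/2}y(x).\tag{3.6}
$$

Let $\psi_j=e^{-G}y\,\mathbf 1_{\{j\le|x|<j+1\}}$ and $F_j=\mathcal TP_\kappa\psi_j$. Then $\|\psi_j\|\le Ce^{3Kj^2}$. Lemma 5 and (2.5) give, respectively,
$$
|F_j(z)|\le Ce^{3Kj^2}e^{C|z|^2}\quad(z\in\mathbb C),\qquad |F_j(s)|\le Ce^{3Kj^2-j^2/(4\kappa)}e^{Cs^2}\quad(s\in\mathbb R).
$$
By Lemma 2, $|F_j(z)|\le Ce^{3Kj^2-j^2/(12\kappa)}e^{4C|z|^2}$. Since $36K\kappa<1$, the series $\sum_jF_j$ converges to an element of $\mathcal E$. By (3.6), its sum on $\mathbb R$ is $e^{\kappa-\kappa E/2}\omega\cdot(y\circ\Phi)$. ∎

**Lemma 7.** *Under H1–H2, the conclusion of Lemma 6 implies C1–C3.*

*Proof. Step 1: the equation continues to $\mathbb C$.* The functions $f=\omega\cdot(y\circ\Phi)$ are the solutions on $\mathbb R$ of an equation
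$$
f''+a_1f'+(a_0+Eb)f=0,\qquad b=(\Phi')^2,\tag{3.7}
$$
with smooth $a_0,a_1$ independent of $E$. Let $W\in\mathcal E$ be the Wronskian of two independent solutions. Then
$$
a_1=-W'/W,\qquad a_0+Eb=-f''/f-a_1f'/f.
$$
Taking $E=0$ and $E=1$, we see that all coefficients are meromorphic on $\mathbb C$. The poles of $a_1$ are simple, and those of $a_0$ and $b$ are at most double.

For an entire $F\not\equiv0$ of finite order, the mean of $\log^+|F^{(k)}/F|$ on $|z|=r$ is $O(\log r)$. This is the lemma on the logarithmic derivative, which we use as in Wittich's theorem [11, Chapters 2 and 4]. It shows that the mean of $\log^+|b|$ on $|z|=r$ is $O(\log r)$.

*Step 2: $b$ is constant.* Fix $z_0\in\mathbb C$ and write $b=\sum_{j\ge-2}b_j(z-z_0)^j$. For each $E$, equation (3.7) has two entire solutions that vanish at $z_0$ to orders $0\le n_1<n_2$. These orders are the roots of the indicial polynomial, in which $E$ occurs only through the term $Eb_{-2}$. Since $n_1n_2$ is an integer for all $E$, we have $b_{-2}=0$. In particular $n_1$ and $n_2$ do not depend on $E$.

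Put $d=n_2-n_1$ and insert the solution $\sum_kc_k(z-z_0)^{n_1+k}$, with $c_0=1$, into (3.7). This gives
$$
k(k-d)c_k=-E\sum_{j<k}b_{k-2-j}c_j+\sum_{j<k}\gamma_{kj}c_j,\tag{3.8}
$$
with $\gamma_{kj}$ independent of $E$. Suppose that $b_{-1}\ne0$. By induction, the right side is a polynomial in $E$ of exact degree $k$ for $1\le k\le d$. This is impossible, since it vanishes identically for $k=d$.

Thus $b$ is entire, and by Step 1 it is a polynomial. As $0<b<1$ on $\mathbb R$, it is constant. Hence $\Phi$ is linear and onto, and C1 holds. It also follows that $\omega(s)=\tau(\rho s)$, and that $W$ is a constant multiple of $\omega^2$.

*Step 3: the poles of $V$.* The first term on the right of (3.8) is now $-E\rho^2c_{k-2}$, with $c_{-1}=0$. By induction, for $1\le k\le d$ the right side has degree at most $k/2$ in $E$, with equality for even $k$. Therefore $d$ is odd, say $d=2m+1$ with $m\ge0$.

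The Wronskian vanishes at $z_0$ to the even order $n_1+n_2-1=2(n_1+m)$. Since $z_0$ was arbitrary, $W$ has an entire square root. So $\tau\in\mathcal E$, and $\tau$ vanishes at $\rho z_0$ to order $n_1+m\ge m$.

Every solution $y(z)=f(z/\rho)/\tau(z)$ of (2.6) is now meromorphic, and so is $V=y''/y+E$. If $V$ has a pole at $\rho z_0$, Lemma 1 gives (2.7). The integer there is our $m$, because the exponents differ by $d$.

*Step 4: the growth of $V$.* Take $E=0$ and $y(0)=1$. Then
$$
V=u'+u^2,\qquad u=\frac{(\tau y)'}{\tau y}-\frac{\tau'}{\tau}.
$$
Lemma 3, applied to $\tau y$ and to $\tau$, gives the integral bound in C3. ∎

### 3.3 *A priori* estimates in the complex plane

The converse must hold for $|\rho|$ arbitrarily close to $1$. We therefore need almost sharp constants in the leading exponents.

**Lemma 8.** *Assume H1–H2 and C1–C3, and let $0<\varepsilon<1$. For every solution $y$ of (2.6) the function $\tau y$ is entire. Moreover, for every $\mu>0$ with $\mu^2\ge|E|$,*
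$$
|\tau y(z)|\le C\big(|y(0)|+|y'(0)|/\mu\big)\exp\big((1+\varepsilon)\mu|z|+C|z|^2\big),\qquad C=C(A,\varepsilon).
$$

*Proof.* By Lemma 1, $y$ is meromorphic on $\mathbb C$, and by C3 its poles are cancelled by $\tau$. Fix $z\ne0$ and put $r=1+|z|$. Let $z_j$ be the poles of $V$ in $|\zeta|<4r$, and let $m_j$ be the corresponding integers in (2.7). Jensen's formula for $\tau$ gives
$$
\sum_jm_j\log(10r/|z_j|)\le Cr^2,\qquad\text{and hence}\qquad\sum_jm_j\le Cr^2.\tag{3.9}
$$
The function $V_r=V-\sum_jm_j(m_j+1)(\zeta-z_j)^{-2}$ is holomorphic in $|\zeta|<4r$. By C3 and (3.9), the integral of $|V_r|^{1/2}$ over this disc is at most $Cr^3$. Subharmonicity then gives $|V_r|^{1/2}\le Cr$ on $|\zeta|\le2r$. On that disc, therefore,
$$
|V|^{1/2}\le M:=Cr+2\sum_j\frac{m_j}{|\zeta-z_j|},\qquad|\nabla M|\le M^2 .
$$

Along a ray from $0$ that misses the poles, put $\Theta=|y|+|y'|/(\mu+M)$. Since $|V-E|\le(\mu+M)^2$, its derivative along the ray is at most $(\mu+2M)\Theta$. With $r'=(1+\varepsilon)|z|$ we obtain
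$$
\log|\tau y(r'e^{i\alpha})|\le\log\Theta(0)+\mu r'+Cr^2+2\int_0^{r'}M(se^{i\alpha})\,ds .\tag{3.10}
$$
By scaling,
$$
\int_0^{2\pi}\!\!\int_0^{r'}\frac{ds\,d\alpha}{|se^{i\alpha}-z_j|}=\int_{|\zeta|<r'/|z_j|}\frac1{|\zeta||\zeta-1|}\le C\log\frac{10r}{|z_j|}.
$$
By (3.9), the last term of (3.10) thus has angular mean at most $Cr^2$. Finally, $\log|\tau y|$ is subharmonic, and the Poisson kernel of $|\zeta|<r'$ at $z$ has mean $1$ and is at most $3/\varepsilon$. Integrating (3.10) against this kernel proves the lemma. ∎

**Lemma 9.** *Assume H1–H2 and C1–C3, and let $1<\theta<2$. There are $t_0\in(0,1]$ and $C$, depending only on $A$ and $\theta$, with the following property. For $0<t\le t_0$ and $\psi\in H$, the function $F=\tau e^GP_t\psi$ extends to an entire function, and*
$$
|F(z)|^2\le Ce^{\theta|z|^2/t}\;t^{-1/2}\!\int e^{-|\xi|/\sqrt t}|\psi(\xi)|^2\,d\xi.\tag{3.11}
$$

*Proof. Step 1: a continuation formula.* Let $u=e^{-t\mathcal H/2}\chi$ with $\chi\in H$ and $t\le1$. Let $y_1(E;\cdot,\xi)$ and $y_2(E;\cdot,\xi)$ solve (2.6) with Cauchy data $(1,0)$ and $(0,1)$ at $\xi$. For real $x$ and $\xi$ we claim that
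$$
u(x)=[y_1(\mathcal H;x,\xi)u](\xi)+[y_2(\mathcal H;x,\xi)u]'(\xi),\tag{3.12}
$$
where the prime differentiates the function in brackets with its parameters frozen.

The $y_i$ and their $\xi$-derivatives are $O(e^{C\sqrt{|E|}})$ locally uniformly, while $u$ carries the factor $e^{-tE/2}$. We may therefore differentiate in the parameter $\xi$ in the graph norm of any power of $\mathcal H$. The identities $\partial_\xi y_1=-(V(\xi)-E)y_2$ and $\partial_\xi y_2=-y_1$ show that the right side of (3.12) has total derivative zero in $\xi$. At $\xi=x$ it equals $u(x)$, which proves the claim.

*Step 2: a global bound.* Put $\Lambda=\mathcal H+2A+1/t$, so that $t\Lambda\ge1$. The Sobolev inequality on $[-\sqrt t,\sqrt t]$ and (2.4) give, for $f$ in the domain of $\mathcal H$,
$$
|f(0)|+\sqrt t\,|f'(0)|\le Ct^{-1/4}\|t\Lambda f\|.
$$
Set $\xi=0$ in (3.12) and multiply by $\tau(x)$. Apply Lemma 8 with $\mu^2=E+2A+1/t$, which is at least $\max\{|E|,1/t\}$ on the spectrum of $\mathcal H$. By the spectral theorem, the resulting formula extends $\tau u$ to an entire function with
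$$
|\tau u(z)|\le Ct^{-1/4}\|\chi\|\,e^{C|z|^2}\sup_{\mu>0}\,t\mu^2e^{-t\mu^2/2+(1+\varepsilon)\mu|z|}.
$$
The supremum is at most $C\exp\big(\frac{(1+\varepsilon)^2}{1-\varepsilon}\frac{|z|^2}{2t}\big)$. Put $\theta_1=(1+\theta)/2$. Choosing first $\varepsilon$ and then $t_0$ small, we obtain
$$
|\tau u(z)|\le Ct^{-1/4}\|\chi\|\,e^{\theta_1|z|^2/(2t)}.\tag{3.13}
$$

*Step 3: localization.* Let $\psi_j$ be the restriction of $\psi$ to $\{j\sqrt t\le|x|<(j+1)\sqrt t\}$, and let $F_j=\tau e^GP_t\psi_j$. Put $M_j=Ct^{-1/4}e^{2Atj^2}\|\psi_j\|$. By (2.4), (2.5) and (3.13), for $t\le\min\{t_0,1/(2A)\}$,
$$
|F_j(z)|\le M_je^{\theta_1|z|^2/(2t)}\quad(z\in\mathbb C),\qquad|F_j(x)|\le M_je^{-j^2/4}e^{x^2/t}\quad(x\in\mathbb R).
$$
Lemma 2 yields $|F_j(z)|\le M_je^{-j^2/12}e^{4|z|^2/t}$. Take the geometric mean of this bound, with weight $\delta=(\theta-\theta_1)/8$, and the first bound, with weight $1-\delta$:
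$$
|F_j(z)|\le M_je^{-\delta j^2/12}e^{\theta|z|^2/(2t)}.
$$
Decrease $t_0$ so that $2At_0\le\delta/24$. Summing over $j$ and using the Cauchy–Schwarz inequality gives (3.11). ∎

### 3.4 Existence of the splitting-up step

**Proof of Theorem 4.** Clearly (b) implies (a), and Lemmas 5–7 show that (a) implies (c). Assume (c), and let $F=\tau e^GP_\kappa\psi$. Since $\tau e^G=\exp\int_0^xh/\rho$, we have
$$
\mathcal B^kP_\kappa\psi=\rho^k(\tau e^G)^{-1}F^{(k)}.
$$
Suppose that $x$ is real and $|F(x+z)|^2\le De^{\theta'|z|^2/\kappa}$ for all $z$. Cauchy's estimate on the circle $|z|^2=k\kappa/\theta'$ and Stirling's formula give
$$
\frac{\kappa^k}{k!}|\mathcal B^kP_\kappa\psi(x)|^2\le3D\,(\tau e^G)(x)^{-2}\sqrt{k+1}\,(\rho^2\theta')^k.\tag{3.14}
$$

Choose $1<\theta<\theta'<\min\{2,\rho^{-2}\}$, and let $\kappa_0$ be the number $t_0$ of Lemma 9. For $\kappa\le\kappa_0$ and $x$ in a compact set $J$, that lemma permits $D=C_{J,\kappa}\|\psi\|^2$. By duality,
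$$
\|N_k\phi\|^2\le C_{J,\kappa}\sqrt{k+1}\,(\rho^2\theta')^k\|\phi\|_{L^1}^2
$$
for $\phi$ supported in $J$. Hence (3.3) holds, which proves (b). ∎

**Remark.** When the step fails to exist, regularizing the Wiener step does not help. Let $B_n$ be bounded operators with $B_n^k\phi\to\mathcal B^{\star k}\phi$ weakly for each $k$, and let $dq_n=B_nq_n\,dY$ with $q_n(0)=\phi$. Then $\mathbb E\|R_\kappa q_n(\kappa)\|^2=\sum_k\kappa^k\|R_\kappa B_n^k\phi\|^2/k!$. By Fatou's lemma, this tends to infinity whenever (3.3) fails.

One may instead hope that the *preceding* prediction step makes the data regular enough for $Q_\kappa$. This question has a dual answer.

**Corollary 10.** *Assume H1–H2. The following are equivalent.*

*(a′) For all sufficiently small $\kappa$, all $\psi\in H$ and all bounded intervals $J$, the sequence $Q_\kappa^{(n)}R_\kappa\psi$ converges in $L^2(\Omega;L^2(J))$.*

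*(c′) Conditions C1–C3 hold with $1/\tau$ in place of $\tau$.*

*Both (c) and (c′) hold if and only if $\rho$ is constant, $h-\rho g$ is affine, and $V$ is a polynomial of degree at most two.*

*Proof.* Assume (a′). Orthogonality of the $I_k$ and the uniform boundedness principle in $\psi$ give (3.4) for $P_\kappa\mathcal B^k\phi$.

From (3.4) to (3.14) we used the model only through the smoothness of the coefficients, the assumptions on $\rho$, the formulas (2.4)–(2.5), and the boundedness and smoothing of $P_t$. These properties persist if $(G,h)$ is replaced by $(-G,\rho'-h)$ while $V$ is kept. This replacement turns $P_t$ into $R_t$ and $\mathcal B$ into $-\mathcal B^\star$, and for constant $\rho$ it turns $\tau$ into $1/\tau$. So Lemmas 5–7 give (c′), and (3.14) gives the converse.

If (c) and (c′) both hold, then $\tau\in\mathcal E$ has no zeros, so $\log\tau$ is a polynomial of degree at most two. By C3, $V$ is entire, and subharmonicity of $|V|^{1/2}$ gives $|V(z)|\le C(1+|z|^2)$. The converse is immediate. ∎

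## 4 Stability and error analysis

In this section we iterate the step, under H1 and H3. We call the step *mean-square bounded* if $\sum_k\|N_k\phi\|^2\le C\|\phi\|^2$ on $C_0^\infty(\mathbb R)$. Then $S=\Gamma_\kappa R_\kappa Q_\kappa$ extends to a bounded operator from $H$ to $L^2(\Omega;H)$.

Let $t_j=j\kappa$, and let $S_j$ be the copy of $S$ built from the increments of $Y$ and $Z$ on $[t_j,t_{j+1}]$. These increments are independent of the past, so the splitting-up solution
$$
p_\kappa^{j+1}=S_jp_\kappa^j,\qquad p_\kappa^0=p_0,
$$
is well defined.

**Theorem 11.** *Assume H1 and H3. The following are equivalent.*

*(i) The step is mean-square bounded for some $\kappa>0$.*

*(ii) C1 holds, and C2–C3 hold for the translates $\tau(x+\cdot)/\tau(x)$ and $V(x+\cdot)$ with a constant $A$ independent of $x\in\mathbb R$.*

*(iii) The step is mean-square bounded for all sufficiently small $\kappa$. For these $\kappa$, all $T>0$ and all $p_0\in H^3(\mathbb R)$,*
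$$
\max_{t_j\le T}\big(\mathbb E\|p^j_\kappa-p(t_j)\|^2\big)^{1/2}\le C_T\,\kappa^{1/2}\|p_0\|_3 .
$$

The main ingredient is a dissipative stability estimate. For $\kappa\le1$ put
$$
[\phi]^2=\int\min\{1,\kappa(1+\xi^2)\}\,|\hat\phi(\xi)|^2\,d\xi,
$$
where the Fourier transform is unitary. Then $\kappa\|\phi\|^2\le[\phi]^2\le\kappa\|\phi\|_1^2$. Splitting the frequencies at $\kappa(1+\xi^2)=1$ shows that, for a bounded linear operator $D$ on $H$,
$$
\|D\phi\|\le a\min\{\|\phi\|,\sqrt\kappa\|\phi\|_1\}\ \text{ for all }\phi\in H^1\quad\Longrightarrow\quad\|D\phi\|\le2a[\phi].\tag{4.1}
$$

We also use the standard parabolic estimates, valid under H3 for $t\le1$:
$$
\|P_t\phi\|_l\le C_lt^{-(l-k)/2}\|\phi\|_k\quad(0\le k\le l),\qquad\|(R_t-I)\phi\|\le Ct^{k/2}\|\phi\|_k\quad(k=0,1,2).\tag{4.2}
$$
The second estimate holds for $e^{t\mathcal L^\star}$ as well.

**Lemma 12.** *Assume H1, H3 and (ii). There are $q<1$ and $c,C>0$ such that, for all sufficiently small $\kappa$, we have $\|N_k\|^2\le Cq^k$ for all $k$, and*
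$$
\mathbb E\|S\phi\|^2\le(1+C\kappa)\|\phi\|^2-c[\phi]^2,\qquad\mathbb E\|(S-I)\phi\|^2\le C[\phi]^2.\tag{4.3}
$$

*Proof.* Under H3 the translated models satisfy (2.4) uniformly. Apply Lemma 9 and (3.14) at the origin of each of them, with $\theta'=\theta$ and $\rho^2\theta<q<1$. This gives
$$
\frac{\kappa^k}{k!}|\mathcal B^kP_\kappa\psi(x)|^2\le Cq^k\kappa^{-1/2}\int e^{-|x-\xi|/\sqrt\kappa}|\psi(\xi)|^2\,d\xi .
$$
Integration in $x$ and duality yield $\|N_k\|^2\le Cq^k$. Since $N_k=(\kappa/k)^{1/2}N_{k-1}\mathcal B^\star$ on $H^1$, (4.1) gives
$$
\|N_k\phi\|^2\le Cq^k[\phi]^2,\qquad k\ge1.\tag{4.4}
$$

Let the superscript $0$ refer to the model with $g=h=0$, $\lambda=1$ and the same $\rho$. It also satisfies (4.4). With $c_0=1-e^{-(1-\rho^2)}$, the Fourier transform gives
$$
\sum_k\|N_k^0\phi\|^2=\int e^{-(1-\rho^2)\kappa\xi^2}|\hat\phi|^2\,d\xi\le(1+\kappa)\|\phi\|^2-c_0[\phi]^2.\tag{4.5}
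$$

We compare the two models through Duhamel's formula
$$
P_\kappa-P_\kappa^0=\int_0^\kappa P_{\kappa-s}(g\partial-\mathcal C)P^0_s\,ds .
$$
Splitting the integral at $\kappa/2$ and using (4.2), we find
$$
\|(P_\kappa-P_\kappa^0)\phi\|_k\le C_k\kappa^{(1-k)/2}\|\phi\|,\qquad\|(P_\kappa-P_\kappa^0)\phi\|\le C\kappa\|\phi\|_1 .
$$
For $k\ge1$ the operator $\mathcal B^k-\rho^k\partial^k$ has order at most $k-1$. It follows that $\|N_k-N_k^0\|\le C_k\sqrt\kappa$ for every $k\ge0$. Consequently
$$
\|N_k\phi\|^2-\|N_k^0\phi\|^2\le C_k\sqrt\kappa\,\|\phi\|[\phi].\tag{4.6}
$$
For $k\ge1$ this follows from (4.4). For $k=0$ the left side equals $\|(N_0-N_0^0)\phi\|^2+2(\phi,(P_\kappa-P^0_\kappa)P_\kappa^0\phi)$, and we use $\sqrt\kappa\|P^0_\kappa\phi\|_1\le C[\phi]$.

Combining (4.5), (4.6) for $k\le K$, and (4.4) for $k>K$ gives
$$
\sum_k\|N_k\phi\|^2\le(1+\kappa)\|\phi\|^2-(c_0-Cq^K)[\phi]^2+C_K\sqrt\kappa\,\|\phi\|[\phi].
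$$
Fix $K$ large and apply Young's inequality. Since $Z$ is independent of $Y$ and $\mathbb E\lambda^{2Z_\kappa}=e^{\kappa(\lambda^2-1)}$, the first estimate in (4.3) follows.

For the second, write $S-I=(\Gamma_\kappa-I)R_\kappa Q_\kappa+(R_\kappa Q_\kappa-I)$. Then use $\mathbb E(\lambda^{Z_\kappa}-1)^2\le C\kappa$ together with (4.1), (4.2) and (4.4). ∎

**Proof of Theorem 11.** Clearly (iii) implies (i).

Assume (i). Theorem 4 gives C1–C3, so only the uniformity in (ii) remains. All translated models satisfy (i) and H3 with the same constants. Since $\rho$ is constant, (3.5) holds for them on $J=(-1,1)$ with $l=0$ and a common $C$. The bound of Lemma 5 is therefore uniform.

So are the bounds in the proof of Lemma 6 for the two solutions $y_1,y_2$ with $E=0$ and Cauchy data $(1,0)$, $(0,1)$. Hence $\tau y_1$, $\tau y_2$ and their Wronskian $\tau^2$ are bounded by $e^{a(1+|z|^2)}$ with a common $a$. Step 4 of Lemma 7 then gives a uniform bound in C3. This proves (ii).

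Now assume (ii). Lemma 12 gives mean-square boundedness. For the error we use the usual one-step argument of Milstein [13].

Between jumps, (2.2) is a strongly parabolic equation with smooth bounded coefficients, so its solution satisfies the mean-square $H^3$ estimate of [15]. Each jump multiplies the $H^3$ norm by at most a constant. Conditioning on $Z$ therefore gives
$$
\sup_{t\le T}\mathbb E\|p(t)\|_3^2\le C_T\|p_0\|_3^2.\tag{4.7}
$$

Let $\Sigma\phi$ denote the exact solution at time $\kappa$ with initial value $\phi\in H^3$. We claim that
$$
\mathbb E\|(S-\Sigma)\phi\|^2\le C\kappa^2\|\phi\|_3^2,\qquad\|\mathbb E(S-\Sigma)\phi\|\le C\kappa^{3/2}\|\phi\|_3.\tag{4.8}
$$

Put $\phi_1=\phi+Y_\kappa\mathcal B^\star\phi+Z_\kappa\mathcal C\phi$. By (2.2) and (4.7), the exact solution satisfies $\mathbb E\|p(s)-\phi\|_1^2\le Cs\|\phi\|_3^2$. Inserting this into (2.2) again gives $\mathbb E\|\Sigma\phi-\phi_1\|^2\le C\kappa^2\|\phi\|_3^2$. On the other hand,
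$$
\begin{aligned}
S\phi-\phi_1={}&(R_\kappa-I)(\phi+Y_\kappa\mathcal B^\star\phi)+\sum_{k\ge2}I_k(k!/\kappa^k)^{1/2}N_k\phi\\
&+(\Gamma_\kappa-I)(R_\kappa Q_\kappa-I)\phi+(\Gamma_\kappa-I-Z_\kappa\mathcal C)\phi .
\end{aligned}
$$
Each of the four terms has mean square at most $C\kappa^2\|\phi\|_2^2$. For the first we use (4.2), and for the second $\|N_k\phi\|\le\kappa\|N_{k-2}\|\|\mathcal B^{\star2}\phi\|$. The third is a product of two independent factors of mean square $O(\kappa)$. The fourth vanishes unless $Z_\kappa\ge2$. This proves the first estimate in (4.8).

Next, $\mathbb ES\phi=e^{\kappa\mathcal C}R_\kappa\phi$ and $\mathbb E\Sigma\phi=e^{\kappa\mathcal L^\star}\phi$. By (4.2), both equal $\phi+\kappa\mathcal L^\star\phi+O(\kappa^{3/2}\|\phi\|_3)$. This proves the second estimate.

Let $\Sigma_j$ be the exact solution operator on $[t_j,t_{j+1}]$, and let $\mathbb E_j$ denote conditioning on the observations up to $t_j$. Put $e_j=p_\kappa^j-p(t_j)$ and $d_j=(S_j-\Sigma_j)p(t_j)$. Then $e_{j+1}=S_je_j+d_j$, so
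$$
\mathbb E\|e_{j+1}\|^2=\mathbb E\|S_je_j\|^2+2\mathbb E(e_j,\mathbb E_jd_j)+2\mathbb E((S_j-I)e_j,d_j)+\mathbb E\|d_j\|^2 .
$$
The second term is at most $\kappa\mathbb E\|e_j\|^2+\kappa^{-1}\mathbb E\|\mathbb E_jd_j\|^2$. By (4.3), the third is at most $c\,\mathbb E[e_j]^2+C\mathbb E\|d_j\|^2$, and its first part is absorbed by the dissipation in the first term. With (4.7) and (4.8) we arrive at
$$
\mathbb E\|e_{j+1}\|^2\le(1+C\kappa)\mathbb E\|e_j\|^2+C_T\kappa^2\|p_0\|_3^2 .
$$
Since $e_0=0$, the discrete Gronwall inequality gives (iii). ∎

## 5 Examples

In this section we apply the criteria to four families of models. Throughout, $\rho$ is a constant with $0<|\rho|<1$.

**Example 1 (entire coefficients).** Assume H1–H2, let $g$ and $h$ be entire, and let $\lambda$ be a polynomial of degree at most two. Then the step exists if and only if $g$ and $h$ are affine.

Affine coefficients clearly satisfy C1–C3. Conversely, $\tau$ has no zeros, so C2 and C3 force $\log\tau$ and $V$ to be polynomials of degree at most two. The function $e^G$ solves $y''=(V-2\lambda)y$, so it belongs to $\mathcal E$ by Gronwall's inequality. It has no zeros, so $g$ is affine, and hence so is $h$.

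In particular, the step exists for the linear model in [17, Example 1]. The model in [17, Example 2] becomes, after normalization, $\rho=1/\sqrt5$, $g=\frac12\sin2x$ and $h=22x/\sqrt5$. Then
$$
\tau=\exp\big(11x^2+\tfrac14(\cos2x-1)\big)
$$
has infinite order, and the step does not exist. Neither does the reversed product of Corollary 10.

The model $g=0$, $h=e^{-x^2}$, $\lambda=1$ satisfies H3 and the coefficient hypotheses of [17]. Every test function is a linear combination of smooth compactly supported probability densities. So for each $\kappa>0$ there is such a density $p_0$ for which $R_\kappa Q^{(n)}_\kappa p_0$ is unbounded in probability. The convergence theorems of [17, Section 3.3] therefore need additional hypotheses.

**Example 2 (Beneš-type drifts).** Let $g=a\tanh x$, $h=x$, and let $\lambda$ be constant. Then
$$
\tau=e^{x^2/(2\rho)}\cosh^{-a}x,\qquad V=a^2+2\lambda-a(a-1)\operatorname{sech}^2x .
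$$
At a zero $z_0$ of $\cosh$ we have $\operatorname{sech}^2(z_0+\zeta)=-\sinh^{-2}\zeta$, which is even in $\zeta$. Also, $|V|^{1/2}$ has uniformly bounded integrals over unit squares. Hence the step exists exactly for $a=0,-1,-2,\dots$, while the reversed product exists exactly for $a=0,1,2,\dots$.

**Example 3 (solitons).** Let
$$
g=0,\qquad h=\rho\nu\tanh x,\qquad \lambda=\lambda_0-\tfrac\gamma2\operatorname{sech}^2x,\qquad \lambda_0>|\gamma|/2 .
$$
Then $\tau=\cosh^\nu x$ and $V=2\lambda$. The step exists if and only if $\nu$ is a nonnegative integer and $\gamma=m(m+1)$ for an integer $0\le m\le\nu$. Up to an additive constant, these $V$ are the reflectionless Pöschl–Teller potentials. Since $|\cosh(x+z)|\le e^{|z|}\cosh x$, condition (ii) holds for these parameters, and the method converges with order one half.

**Example 4 (a periodic model).** Let $\vartheta(z)=\sum_{n\in\mathbb Z}e^{-n^2+2inz}$, which is positive on $\mathbb R$. Take
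$$
g=0,\qquad h=\rho\vartheta'/\vartheta,\qquad\lambda=\lambda_0-(\log\vartheta)'',
$$
with $\lambda_0$ large. Then $\tau=\vartheta/\vartheta(0)$ satisfies $|\tau(z)|\le Ce^{(\operatorname{Im}z)^2}$. Up to an additive constant, $V$ is the Lamé potential $2\wp(z-z_0)$, where $z_0$ is a zero of $\vartheta$. Its poles are the zeros of $\vartheta$, and they satisfy (2.7) with $m=1$. Periodicity gives (ii), so the method again converges with order one half.

## 6 Conclusion and discussion

We determined which scalar filtering models satisfying H1–H2 admit the splitting-up step with a purely first-order Itô sub-equation. Existence is governed by the continuation of the coefficients to the complex plane, and in Examples 2 and 3 it forces real parameters to be integers. Under H3, mean-square boundedness for one step size is equivalent to the uniform form of the same conditions, and it implies half-order convergence for $H^3$ data.

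Our criteria concern the step as an operator, and they do not exclude that it acts on special initial data in other models. We have not treated signals of higher dimension, where the argument based on ordinary differential equations is no longer available.
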